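\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dg}{\operatorname{Diag}}
\newcommand{\hV}{\widehat{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{A Dyson Brownian motion for arbitrary covariance matrices and finite-sample inference of principal subspaces in PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ iid observations from a centered Gaussian distribution on $\R^d$ with an arbitrary covariance matrix $\Sigma$. We prove that, for all $n$ and $d$, the sample eigenvalues and eigenvectors are generated exactly by a diffusion of Dyson type started at $\Sigma^{-1}$. The inverse sample eigenvalues are the times at which an autonomous particle system is absorbed at $0$. Given this system, the sample eigenvectors are the endpoint of a Brownian motion in the orthogonal group, started at the true eigenvectors. We deduce a dimension-free deviation inequality for the geodesic error of PCA, with the sharp leading term, and explicit finite-sample confidence regions for the flag of principal subspaces when the multiplicities are unknown. We also deduce that PCA is minimax for every monotone multi-affine loss in the squared sines of the principal angles, and asymptotically minimax for the geodesic distance when all dimensions are proportional to $n$.
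\end{abstract}

\section{Introduction}

The subject of this article is the distribution of principal component analysis (PCA) at a fixed sample size. The data are the $n$ columns of a matrix $X$, which are iid $\mathcal N(0,\Sigma)$ in $\R^d$, and $S:=XX'$. The eigenvalues $\lambda_1\geq\dots\geq\lambda_d>0$ of $\Sigma$ are arbitrary. Its eigenspaces form the \textit{flag of principal subspaces}, and the sequence of their dimensions is its \textit{type}. Anderson \cite{And} showed that, for fixed $\Sigma$ and $n\to\infty$, the sample eigenvectors are uniformly distributed inside each eigenspace and have Gaussian fluctuations across eigenspaces, with variances
\begin{equation}\label{sigma}
\sigma_{ij}^2:=\frac{\lambda_i\lambda_j}{n(\lambda_i-\lambda_j)^2}.
\end{equation}
Tyler \cite{Tyl} obtained confidence regions for one eigenspace. Rabenoro and Pennec \cite{RP}, whose work is our starting point, expressed Anderson's theorem in the Riemannian geometry of Grassmannians and derived confidence regions for the whole flag. Their regions are asymptotic and require the type to be known, whereas in practice it is chosen from the data \cite{SP}. For large $d$, Gaussian and bootstrap approximations and error bounds are available under conditions on an effective or relative rank \cite{KL,NSU,JW}; see also \cite{SR} for recent results on the reconstruction error. Lower bounds for all spectra are due to Wahl \cite{W1,W2}.

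For a fixed symmetric matrix observed in \textit{additive} Gaussian noise, there is an exact tool, Dyson's Brownian motion \cite{Dys}. It connects the true matrix to the observed one, its eigenvalues evolve autonomously, and its eigenvectors are conditionally a Brownian motion in $O(d)$, a fact exploited in \cite{BY}. The natural analogue for $S$ is Bru's Wishart process \cite{Bru}, whose eigenvalues are autonomous when $\Sigma=I_d$. When the observations have another covariance, the evolution of the eigenvalues involves the eigenvectors, as pointed out in \cite{ABB}.

Our main result (Theorem \ref{main}) provides such a tool for every $\Sigma$. We let the \textit{parameter} diffuse instead of the data, according to
\begin{equation}\label{sde}
d\Theta_t=\Theta_t^{1/2}dB_t+dB_t'\,\Theta_t^{1/2}+(d+1-n)I\,dt,\qquad \Theta_0=\Sigma^{-1},
\end{equation}
where $B$ is a square matrix of independent Brownian motions. This is Bru's equation with a dimension parameter which is usually negative. At some time $\tau_1$, the matrix $\Theta_t$ acquires a null vector $v_1$. We freeze this direction, continue in $v_1^\perp$, and repeat. Then
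\begin{equation}\label{identity}
S\ \overset{d}{=}\ \sum_{a=1}^{\min(n,d)}\frac1{\tau_a}\,v_av_a'.
\end{equation}
Equation \eqref{sde} is isotropic, and $\Sigma$ enters only as its starting point. So both properties of Dyson's motion are recovered.

For $d=1$, \eqref{identity} is the classical inverse gamma law of the hitting time of $0$ by a Bessel process. The law of the first time $\tau_1$ was computed in \cite{DDMY} for dimension parameters between $d-1$ and $d+1$. A different representation of inverse Wishart matrices, by exponential functionals, is given in \cite{RV}. To our knowledge, the representation \eqref{identity} of all eigenvalues and eigenvectors is new.

We give three applications to the span $V_k$ of the $k$ leading eigenvectors of $\Sigma$ and its sample version $\hV_k$. First, their geodesic distance obeys a Gaussian deviation inequality whose leading term is exactly $(\sum_{i\leq k<j}\sigma_{ij}^2)^{1/2}$. The only hypothesis is that this term and $k/n$ be small (Theorem \ref{deviation}). Second, this inequality yields explicit confidence regions for a flag whose type is selected from the same data, valid for all $n$, $d$ and $\Sigma$ (Theorem \ref{confidence}). Third, $\hV_k$ minimizes simultaneously the average risk for all the elementary symmetric functions of the squared sines of the principal angles (Theorem \ref{optimal}). The first of these functions is the Hilbert--Schmidt loss, for which minimaxity was asked in \cite{W1}. The higher ones give access to the geodesic distance, in a regime where the angles do not tend to $0$ (Corollary \ref{geodesic}).

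Section \ref{sec2} collects the earlier results that we use. Section \ref{sec3} studies Brownian motions in $O(d)$ with deterministic rates. Section \ref{sec4} states the main theorem and derives the applications, and Section \ref{sec5} lists what remains open. The Appendix contains the proof of the main theorem, followed by the estimate of the clocks.

\section{Review of earlier results}\label{sec2}

\subsection{Notations}

We write $\Sigma=\Gamma\Lambda\Gamma'$ with $\Gamma\in O(d)$ and $\Lambda=\Dg(\lambda_1,\dots,\lambda_d)$, and we denote the law of $S$ by $\mathcal W(n,\Sigma)$. Set $m:=\min(n,d)$. A.s., $S=CLC'$ with $C=(c_1,\dots,c_d)\in O(d)$ and $L=\Dg(\ell_1,\dots,\ell_d)$, where $\ell_1>\dots>\ell_m>0$ and the other $\ell_a$ vanish. We choose the signs of the columns of $C$, and the basis of $\ker S$, uniformly at random. By the rotation invariance of Lebesgue measure, the conditional density of Anderson's matrix $E:=\Gamma'C$ given $L$, wrt the Haar measure, is proportional to
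\begin{equation}\label{density}
\exp\left(-\tfrac12\tr(\Lambda^{-1}ELE')\right).
\end{equation}

For $1\leq k<d$, let $G_k$ be the Grassmannian of $k$-dimensional subspaces of $\R^d$. If $\omega_1,\dots,\omega_k$ are the principal angles between $V,W\in G_k$, their geodesic distance is $\rho(V,W)=(\sum\omega_j^2)^{1/2}$. The spans of the first $k$ columns of $\Gamma$ and $C$ are $V_k$ and $\hV_k$. Whenever we estimate $V_k$, it is understood that $\lambda_k>\lambda_{k+1}$ and $k\leq n$. Set
\[
T_k:=\sum_{i\leq k<j}\sigma_{ij}^2,\qquad Q_k:=\Big(\sum_{i\leq k<j}\sigma_{ij}^4\Big)^{1/2}.
\]

\subsection{Wahl's lower bound}

The \textit{average risk} of an estimator is its expected loss when $\Lambda$ is fixed and $\Gamma$ is Haar distributed. The estimator may depend on $\Lambda$. Theorem 3 of \cite{W2} states the following. If $0\leq x_{ij}\leq2\sigma_{ij}^2$ for $i\leq k<j$ and all row and column sums of $(x_{ij})$ are at most $\delta$, then any estimator of the projector onto $V_k$ has average risk at least $(1+2\delta)^{-1}\sum x_{ij}$ in squared Frobenius norm. Between projectors, this loss is $2\sum\sin^2\omega_j\leq2\rho^2$. Taking $\delta=2T_k$ and then $\delta=1$, we see that the average risk for the loss $\rho^2$ is at least
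\begin{equation}\label{wahl}
\max\Big\{\frac{T_k}{1+4T_k},\ \frac16\sum_{i\leq k<j}\min\big(2\sigma_{ij}^2,\,1/d\big)\Big\}.
\end{equation}

\subsection{Gaussian matrices}

We use three standard facts.

$(G1)$ If $q\leq N$, then with probability at least $1-2e^{-\xi}$, all singular values of a standard Gaussian $q\times N$ matrix are within $\sqrt q+\sqrt{2\xi}$ of $\sqrt N$ \cite[Theorem II.13]{DS}.

$(G2)$ A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.

$(G3)$ Suppose that $d/n$ has a limit in $(0,1]$, that the $\lambda_i$ stay in a compact subset of $(0,\infty)$, and that their empirical distribution converges. Then the empirical spectral distribution of $S/n$ converges in probability to a deterministic law on $(0,\infty)$ without atoms \cite{Sil,SC}.

\smallskip
We also need the effect of sending some variances to infinity.

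\begin{lemma}\label{block}
Split $X$ into two blocks of rows $X_1,X_2$, where $X_1$ has $q$ rows and rank $q$. Let $\Pi$ be the projector onto $\ker X_1$. If $X_1$ is multiplied by $R\to\infty$, then
\[
(I+tS)^{-1}\longrightarrow\Dg\big(0_q,\ (I+tX_2\Pi X_2')^{-1}\big),
\]
locally uniformly in $t>0$ and $X_2$. If $X_2$ is independent of $X_1$, with iid $\mathcal N(0,\Sigma_2)$ columns, then $X_2\Pi X_2'\sim\mathcal W(n-q,\Sigma_2)$.
\end{lemma}

\begin{proof}
The Schur complement of the first block of $I+tS$ is
$I+tX_2\big(I-tR^2X_1'(I+tR^2X_1X_1')^{-1}X_1\big)X_2'$, which tends to $I+tX_2\Pi X_2'$. By block inversion, the three other blocks of $(I+tS)^{-1}$ are $O(1/R)$. The last claim follows by conditioning on $X_1$.
\end{proof}

\section{Preliminaries on Brownian motions in $O(d)$}\label{sec3}

\subsection{Rates and clocks}

For $i<j$, let $R_{ij}$ be the vector field on $O(d)$ which rotates the columns $i$ and $j$ at unit speed:
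$R_{ij}F(U)=\frac{d}{ds}\big|_{s=0}F\big(U\exp(s(e_ie_j'-e_je_i'))\big)$.

\begin{definition}
Let $\kappa_{ij}(t)\geq0$, $i<j$, be bounded piecewise continuous functions on $[0,\infty)$ with compact support. The Brownian motion in $O(d)$ with rates $(\kappa_{ij})$ is the diffusion $(U_t)$ with generator $\frac12\sum_{i<j}\kappa_{ij}(t)R_{ij}^2$. Its clocks are $A_{ij}:=\int_0^\infty\kappa_{ij}(t)\,dt$. The rates are said to be ordered when
\[
\kappa_{ij}(t)\leq\kappa_{pq}(t)\quad\text{for all } i\leq p<q\leq j \text{ and all } t.
\]
\end{definition}

In the rest of this section, the rates are ordered and $U_0$ is deterministic.

\subsection{Geodesic distance from the starting point}

\begin{proposition}\label{radial}
Let $W_t\in G_k$ be the span of the first $k$ columns of $U_t$. Set $A:=\sum_{i\leq k<j}A_{ij}$ and $A_*:=A_{k,k+1}$. Then, for all $\xi>0$,
\[
\Pr\Big(\rho(W_0,W_\infty)>\sqrt A+\sqrt{2\xi A_*}\Big)\leq e^{-\xi}.
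\]
\end{proposition}

\begin{proof}
The flows of the $R_{ij}$ with $i\leq k<j$ project to geodesics of $G_k$ with orthonormal velocities. The other flows fix the span. In particular, we may assume that $A_*>0$.

The sectional curvature of $G_k$ is non-negative. So, by Toponogov's theorem, $\rho^2(W_0,\gamma(s))-s^2$ is concave along every unit speed geodesic $\gamma$. Let $F(W)$ be the average of $\rho^2(W_0,gW)$ wrt a smooth probability density for $g\in O(d)$. Then $F$ is smooth, its second derivative along unit speed geodesics is at most $2$, and $\sqrt F$ is $1$-Lipschitz. Hence $R_{ij}^2F\leq2$ and $\sum_{i\leq k<j}(R_{ij}F)^2\leq4F$.

Fix $0<z<1/(2A_*)$ and define $z_t$ by $1/z_t=1/z-2\int_t^\infty\kappa_{k,k+1}$. Since $\kappa_{k,k+1}$ is the largest rate across the cut, the drift of $e^{z_tF(W_t)}$, divided by its value, is at most
\[
\dot z_tF+z_t\sum_{i\leq k<j}\kappa_{ij}+2z_t^2\kappa_{k,k+1}F=z_t\sum_{i\leq k<j}\kappa_{ij}.
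\]
We integrate, use $z_t\leq z_0$, and let the density of $g$ concentrate at the identity. This gives
\[
\E\exp\big(z\rho^2(W_0,W_\infty)\big)\leq\exp\big(zA/(1-2zA_*)\big).
\]
For $r:=\sqrt A+\sqrt{2\xi A_*}$, choose $z$ with $1-2zA_*=\sqrt A/r$. Markov's inequality then bounds the probability by $\exp(-(r-\sqrt A)^2/(2A_*))=e^{-\xi}$.
\end{proof}

\subsection{Pl\"ucker coordinates and the exclusion process}

For a subset $K=\{i_1<\dots<i_k\}$ of $\{1,\dots,d\}$ and a matrix $U$ with columns $u_i$, set $U_K:=u_{i_1}\wedge\dots\wedge u_{i_k}$. Let $K^{ij}$ be the image of $K$ under the transposition $(i\,j)$. A function $\phi(K)$ is called \textit{increasing} if it does not decrease when an element of $K$ is replaced by a larger index outside $K$. Any such replacement is a composition of replacements $p\to p+1$.

Equation \eqref{exclusion} below is the fermionic version, due to Benigni \cite{Ben}, of the eigenvector moment flow of \cite{BY}. What we need from it is a monotonicity property.

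\begin{proposition}\label{monotone}
Let $H$ be a symmetric operator on $\bigwedge^k\R^d$ and $\phi_t(K):=\E\langle(U_t)_K,H(U_t)_K\rangle$. Then
\begin{equation}\label{exclusion}
\dot\phi_t(K)=\sum_{i<j}\kappa_{ij}(t)\big(\phi_t(K^{ij})-\phi_t(K)\big).
\end{equation}
If $\phi_0$ is increasing, then so is $\phi_t$ for all $t$.
\end{proposition}

\begin{proof}
The flow of $R_{ij}$ fixes $U_K$ if $K^{ij}=K$. Otherwise, it sends $U_K$ to $\cos(s)U_K\pm\sin(s)U_{K^{ij}}$. Differentiating twice gives \eqref{exclusion}.

Let $J$ have $k-1$ elements and avoid $p$ and $p+1$. Set $K_1:=J\cup\{p\}$, $K_2:=J\cup\{p+1\}$ and $D_{p,J}:=\phi(K_2)-\phi(K_1)$. We compute $\dot D_{p,J}$ from \eqref{exclusion}. The pair $(p,p+1)$ contributes $-2\kappa_{p,p+1}D_{p,J}$. A pair $(i,j)$ disjoint from it contributes $\kappa_{ij}(D_{p,J^{ij}}-D_{p,J})$.

Now fix $j\notin\{p,p+1\}$. One of the transpositions $(p\ j)$, $(p{+}1\ j)$ moves $K_1$, at a rate $a_1$, and the other moves $K_2$, at a rate $a_2$. Both lead to the same set $K_3$, which is $J\cup\{j\}$ if $j\notin J$ and $(J\setminus\{j\})\cup\{p,p+1\}$ if $j\in J$. There are two cases.

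If $j>p+1$ and $j\notin J$, or if $j<p$ and $j\in J$, then $a_1\leq a_2$ and $K_3$ is obtained by raising an element of $K_2$. The contribution is $-a_1D_{p,J}+(a_2-a_1)(\phi(K_3)-\phi(K_2))$.

Otherwise, $a_1\geq a_2$ and $K_1$ is obtained by raising an element of $K_3$. The contribution is $-a_2D_{p,J}+(a_1-a_2)(\phi(K_1)-\phi(K_3))$.

In both cases, the last difference of values of $\phi$ is a sum of some of the $D$'s. So the $D$'s solve a linear system whose off-diagonal coefficients are non-negative, and such a system preserves non-negativity.
\end{proof}

\section{Exact representation and inference of the flag}\label{sec4}

\subsection{Statement of the main theorem}

\begin{definition}\label{absorbed}
Run \eqref{sde} until the first time $\tau_1$ at which $\Theta_t$ is singular, and let $v_1$ be a unit vector of its kernel. Restrict $\Theta_{\tau_1}$ to $v_1^\perp$ and run \eqref{sde} in this space, with the same constant $d+1-n$ and a new Brownian matrix, until it is singular at time $\tau_2$, with null vector $v_2$. Continue in this way until $\tau_m$. We call $(\Theta_t)$ the absorbed precision process.
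\end{definition}

Let $N_t$ be the number of $\tau_a\leq t$. The eigenvalues $\theta_i(t)$ of the current restriction are numbered in increasing order from $N_t+1$ to $d$, and these indices are said to be \textit{alive}. Let $U_t\in O(d)$ be the continuous matrix of eigenvectors with $U_0=\Gamma$, whose column $a$ stays equal to $v_a$ after $\tau_a$. We stop it at $\tau_m$.

\begin{theorem}\label{main}
Let $n,d\geq1$ and let $\Sigma$ be positive definite.

$(i)$ A.s., $0<\tau_1<\dots<\tau_m<\infty$ and each kernel in Definition \ref{absorbed} is a line. Moreover,
\[
\sum_{a=1}^m\tau_a^{-1}v_av_a'\sim\mathcal W(n,\Sigma).
\]

$(ii)$ Assume that the eigenvalues of $\Sigma$ are distinct. Then the alive eigenvalues never collide, $\tau_a$ is the time at which $\theta_a$ reaches $0$, and, for independent Brownian motions $\beta_i$,
\begin{equation}\label{particles}
d\theta_i=2\sqrt{\theta_i}\,d\beta_i+\Big(2-n+N_t+\sum_{j\neq i,\ j>N_t}\frac{2\theta_i}{\theta_i-\theta_j}\Big)dt,\qquad\theta_i(0)=\frac1{\lambda_i}.
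\end{equation}
Conditionally on the whole path of $\theta$, the process $(U_t)$ is a Brownian motion in $O(d)$ with the ordered rates
\begin{equation}\label{rates}
\kappa_{ij}(t)=\frac{\theta_i+\theta_j}{(\theta_i-\theta_j)^2}\,\mathbf 1_{\{i>N_t,\ t<\tau_m\}},\qquad i<j.
\end{equation}
\end{theorem}

\begin{proof}
See subsections \ref{app1} to \ref{app3} of the Appendix.
\end{proof}

\begin{remark}
Repeated eigenvalues split immediately, so that $(ii)$ then holds from any positive time on. In the applications, we treat repeated eigenvalues by continuity in $\Sigma$.
\end{remark}

\begin{remark}
The following heuristic explains how Anderson's variances appear. If only the drift $-n$ is kept in \eqref{particles}, then $\theta_i(t)=1/\lambda_i-nt$, and integrating \eqref{rates} gives exactly $A_{ij}=\sigma_{ij}^2$. So the Gaussian blocks in \cite{And,RP} correspond to short clocks, and the Haar blocks to infinite ones. Proposition \ref{clocks} is the rigorous estimate that we use.
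\end{remark}

\subsection{A deviation inequality for the geodesic error}

\begin{proposition}\label{clocks}
Assume that the eigenvalues of $\Sigma$ are distinct. Let $\xi\geq1$ satisfy $\eta:=\sqrt{\xi(T_k+k/n)}\leq1/20$. With probability at least $1-2e^{-\xi}$, the clocks of the rates \eqref{rates} satisfy
\[
\sum_{i\leq k<j}A_{ij}\leq(1+10\eta)^2\,T_k\quad\text{and}\quad A_{k,k+1}\leq2(1+10\eta)^2\,Q_k.
\]
\end{proposition}

\begin{proof}
See subsection \ref{app4}.
\end{proof}

\begin{theorem}\label{deviation}
Let $\Sigma$ be arbitrary, and let $\xi\geq1$ satisfy $\eta:=\sqrt{\xi(T_k+k/n)}\leq1/20$. Then
\[
\Pr\Big(\rho(\hV_k,V_k)>(1+10\eta)\big(\sqrt{T_k}+2\sqrt{\xi Q_k}\big)\Big)\leq3e^{-\xi}.
\]
\end{theorem}

\begin{proof}
Suppose first that the eigenvalues are distinct. By Theorem \ref{main}$(i)$, $\hV_k$ has the law of the span of the first $k$ columns of $U_{\tau_m}$. We apply Proposition \ref{radial} conditionally on $\theta$, and then Proposition \ref{clocks}. In general, we separate the eigenvalues by slightly raising the first $k$ and lowering the others. This does not increase $T_k$ or $Q_k$, and the law of $X$ is continuous in total variation.
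\end{proof}

No relation between $d$ and $n$ is assumed. By \eqref{wahl}, no estimator is accurate in mean square unless $T_k$ is small, and then its root mean square error is at least $(1-o(1))\sqrt{T_k}$. So the leading term in Theorem \ref{deviation} is sharp.

\subsection{Conditioning on the sample spectrum}

Let $e_K:=(I_d)_K$ be the standard basis of $\bigwedge^k\R^d$.

\begin{lemma}\label{conditional}
Let $He_K=h(K)e_K$ with $h$ increasing. Then $K\mapsto\E\big[\langle E_K,HE_K\rangle\mid L\big]$ is increasing.
\end{lemma}

\begin{proof}
We may take $\Gamma=I_d$. By \eqref{density}, the conditional expectation is continuous in $(\Lambda,L)$. So it suffices to treat distinct $\lambda_i$ and almost every $L$. By Theorem \ref{main}, we may realize $L$ as a function of the path of $\theta$, and $E$ as $U_{\tau_m}$, up to the signs of the columns and a uniform rotation of the last $d-m$ columns. The signs do not affect $\langle E_K,HE_K\rangle$. The rotation is the limit obtained by continuing the Brownian motion for a long time with the ordered rates $\kappa_{ij}=\mathbf 1_{\{i>m\}}$. So Proposition \ref{monotone} applies conditionally on $\theta$, and it remains to average given $L$.
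\end{proof}

This lemma bounds the extent to which the sample can exaggerate a ratio of eigenvalues. The bound involves only the number of eigenvalues lying between the two.

\begin{lemma}\label{spread}
Let $i<j\leq m$ and $\xi>0$ be such that $x_{ij}:=\dfrac{\sqrt{j-i+1}+\sqrt{2\xi}}{\sqrt{n-i+1}}<1$. Then
\[
\Pr\Big(\log\frac{\ell_i}{\ell_j}>\log\frac{\lambda_i}{\lambda_j}+2\log\frac{1+x_{ij}}{1-x_{ij}}\Big)\leq2e^{-\xi}.
\]
\end{lemma}

\begin{proof}
Take $\Gamma=I_d$ and let $P$ be the projector onto the first $q$ coordinates. Replacing $X$ by $e^{sP/2}X$, $s\geq0$, multiplies $\lambda_1,\dots,\lambda_q$ by $e^s$, and $\frac{d}{ds}\log\ell_a=c_a'Pc_a$. By Lemma \ref{conditional} with $k=1$ and $H=I-P$, we have $\E[c_i'Pc_i-c_j'Pc_j\mid L]\geq0$ for every $s$. Hence $\E\,\varphi(\log(\ell_i/\ell_j))$ is non-decreasing in $s$ for every bounded non-decreasing $\varphi$ with a bounded continuous derivative. Thus $\ell_i/\ell_j$ increases stochastically with $s$.

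Let $s\to\infty$, first with $q=j$ and then with $q=i-1$. Up to scale, the first limit deletes the rows after $j$. By Lemma \ref{block}, the second one shows that $\ell_i/\ell_j$ is stochastically dominated by the condition number of a matrix of law $\mathcal W(n-i+1,\Dg(\lambda_i,\dots,\lambda_j))$. We conclude by $(G1)$.
\end{proof}

\subsection{Confidence regions for a flag of unknown type}

A type is described by its set of cuts $\mathcal K\subset\{1,\dots,d-1\}$, and a flag of this type by nested subspaces $(W_k)_{k\in\mathcal K}$ with $W_k\in G_k$. The cuts of $\Sigma$ are the $k$ such that $\lambda_k>\lambda_{k+1}$.

Fix $\alpha\in(0,1)$ and set $\xi:=\log(2d^2/\alpha)$. For $i<j$, let $\gamma_{ij}$ be the largest of $0$ and of the numbers
\[
\log\frac{\ell_p}{\ell_q}-2\log\frac{1+x_{pq}}{1-x_{pq}},\qquad i\leq p<q\leq\min(j,m),\quad x_{pq}<1.
\]
Set $\bar\sigma_{ij}^2:=\big(4n\sinh^2(\gamma_{ij}/2)\big)^{-1}\in(0,\infty]$, and define $\bar T_k,\bar Q_k$ by replacing $\sigma_{ij}$ with $\bar\sigma_{ij}$. Finally, set
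\[
\bar\eta_k:=\sqrt{\xi(\bar T_k+k/n)},\qquad
\widehat{\mathcal K}:=\{k:\bar\eta_k\leq1/20\},\qquad
r_k:=(1+10\bar\eta_k)\Big(\sqrt{\bar T_k}+2\sqrt{\xi\bar Q_k}\Big).
\]
These quantities depend on the data only through the sample eigenvalues.

\begin{theorem}\label{confidence}
For all $n\geq1$, $d\geq2$ and $\Sigma$, the following holds with probability at least $1-\alpha$. Every $k\in\widehat{\mathcal K}$ is a cut of $\Sigma$, and the flag $(V_k)_{k\in\widehat{\mathcal K}}$ belongs to
\[
\big\{(W_k)_{k\in\widehat{\mathcal K}}\ :\ \rho(W_k,\hV_k)\leq r_k\text{ for all }k\in\widehat{\mathcal K}\big\}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{spread}, outside an event of probability at most $d(d-1)e^{-\xi}$, we have $\gamma_{ij}\leq\log(\lambda_i/\lambda_j)$ for all $i<j$. By \eqref{sigma}, this means that $\sigma_{ij}^2\leq\bar\sigma_{ij}^2$. Then $\widehat{\mathcal K}$ is contained in the deterministic set of cuts to which Theorem \ref{deviation} applies, and $r_k$ is at least the radius given there. A union bound over this set costs at most $3(d-1)e^{-\xi}$. The total is $(d+3)(d-1)e^{-\xi}\leq2d^2e^{-\xi}=\alpha$.
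\end{proof}

Since the statement is simultaneous, one may keep any subset of $\widehat{\mathcal K}$ after seeing the data, for instance the cuts also retained by the procedure of \cite{SP}.

\begin{remark}
Fix $\alpha$, and suppose that $d/n\to0$ and $\sqrt{d/n}=o(\log(\lambda_k/\lambda_{k+1}))$. By $(G1)$ and the min-max principle, $\gamma_{ij}=\log(\lambda_i/\lambda_j)+O_{\Pr}(\sqrt{d/n})$ uniformly. Hence $\bar\sigma_{ij}/\sigma_{ij}\to1$ in probability, uniformly over $i\leq k<j$. If $(T_k+k/n)\log d\to0$, the cut $k$ is therefore selected with probability tending to $1$. If also $Q_k\log d=o(T_k)$, then $r_k/\sqrt{T_k}\to1$ in probability, which matches \eqref{wahl}.
\end{remark}

\subsection{Optimality of the sample flag}

\begin{definition}
A loss on $G_k$ is called monotone multi-affine if it is a symmetric function of $\sin^2\omega_1,\dots,\sin^2\omega_k$ which, on $[0,1]^k$, is non-decreasing and affine in each variable separately.
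\end{definition}

Examples are the elementary symmetric functions of the $\sin^2\omega_j$, and the Binet--Cauchy loss $1-\prod\cos^2\omega_j$, which is the squared sine of the Fubini--Study distance.

\begin{theorem}\label{optimal}
For every monotone multi-affine loss and every $\Lambda$, the estimator $\hV_k$ minimizes the average risk among all estimators valued in $G_k$. Consequently, it is minimax and admissible over any set of covariance matrices with $\lambda_k>\lambda_{k+1}$ that is invariant under $O(d)$.
\end{theorem}

\begin{proof}
Let $\psi(q)$ be the value of the loss when $q$ variables equal $1$ and the others equal $0$. Then $\psi$ is non-decreasing, and the loss is $\sum_q\psi(q)\pi_q$, where $\sum_q\pi_qz^q=\prod_j(\cos^2\omega_j+z\sin^2\omega_j)$. Let $w\in\bigwedge^k\R^d$ be the unit Pl\"ucker vector of a subspace $W$ in the basis $\Gamma$. By the Cauchy--Binet formula, the same product equals $\sum_Kw_K^2\,z^{|K\setminus\{1,\dots,k\}|}$. So the loss of $W$ is $\langle w,Hw\rangle$, where $He_K=\psi(|K\setminus\{1,\dots,k\}|)e_K$. The diagonal of $H$ is increasing.

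Let $\Gamma$ be Haar distributed. Given $X$ and $C$, the matrix $E=\Gamma'C$ again has the density \eqref{density}. If $\widetilde w$ is the Pl\"ucker vector of $W$ in the basis $C$, then $w=\sum_K\widetilde w_KE_K$. The density \eqref{density} is invariant under sign changes of the columns of $E$, so the cross terms have mean $0$. The posterior loss of $W$ is thus
\[
\sum_K\widetilde w_K^2\ \E\big[\langle E_K,HE_K\rangle\mid L\big].
\]
By Lemma \ref{conditional}, it is smallest when $\widetilde w=e_{\{1,\dots,k\}}$, that is, for $W=\hV_k$.

The risk of $\hV_k$ does not depend on $\Gamma$, which gives minimaxity on each orbit and hence on any union of orbits. The risk of any estimator is continuous in $\Gamma$. If it is at most that of $\hV_k$ on an orbit, the two must therefore coincide there, which gives admissibility.
\end{proof}

Since the $\hV_k$ are nested, the same holds for the sample flag and any sum of such losses over the cuts. The squared geodesic distance is not multi-affine, but it is a mixture of logarithms of multi-affine functions. This leads to the following result.

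\begin{corollary}\label{geodesic}
Let $n\to\infty$, with $d/n$ converging in $(0,1]$ and $k/d\to a\in(0,1)$. Assume that the $\lambda_i$ stay in a compact subset of $(0,\infty)$. For the loss $\rho^2$, the minimax risk over $\{\Gamma\Lambda\Gamma':\Gamma\in O(d)\}$ is of order $d$, and the ratio of the risk of $\hV_k$ to it tends to $1$.
\end{corollary}

\begin{proof}
The order $d$ follows from \eqref{wahl} and from $\rho^2\leq k\pi^2/4$. Let $\mu(ds):=ds/(2s\sqrt{1-s})$ on $(0,1)$. For $\omega\in[0,\pi/2]$,
\[
\omega^2=\int_0^1-\log(1-s\sin^2\omega)\,\mu(ds),
\]
since both sides vanish at $0$ and have derivative $\omega/(\sin\omega\cos\omega)$ wrt $\sin^2\omega$. Thus $\rho^2(W,V_k)=\int\Delta_s(W)\,\mu(ds)$, where $\Delta_s(W):=-\sum_j\log(1-s\sin^2\omega_j)$. The loss $1-e^{-\Delta_s}$ is monotone multi-affine. So, for Haar distributed $\Gamma$ and any estimator $\widehat W$, Jensen's inequality and Theorem \ref{optimal} give
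\[
\E\Delta_s(\widehat W)\geq-\log\E e^{-\Delta_s(\widehat W)}\geq-\log\E e^{-\Delta_s(\hV_k)}=:\E\Delta_s(\hV_k)-J_s.
\]
Here $0\leq J_s/d\leq-\log(1-s)$, and this bound is $\mu$-integrable. It remains to prove that $J_s=o(d)$ for fixed $s$. We may take $\Gamma=I_d$ and pass to a subsequence to which $(G3)$ applies, with limit law $\nu$.

Write $X=\Lambda^{1/2}Z$. Let $h$ be a ramp, i.e.\ a function which rises linearly from $0$ to $1$ on a compact interval of $(0,\infty)$ and is constant on both sides. A Lipschitz real function acts on symmetric matrices as a Lipschitz map for the Frobenius norm. Applying this to $x\mapsto h(x^2)$ and to $n^{-1/2}\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$, we see that $Z\mapsto h(S/n)$ is $O(n^{-1/2})$-Lipschitz. It is therefore $O(1)$-Lipschitz from the Frobenius norm to the trace norm. For $0\preceq M\preceq I$, with upper left $k\times k$ block $M_k$, set $\Delta(M):=-\log\det((1-s)I_k+sM_k)$. This function is $\frac{s}{1-s}$-Lipschitz for the trace norm, and $\Delta_s(\hV_k)=\Delta(\widehat P)$, where $\widehat P$ projects onto $\hV_k$.

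Fix a small $\varepsilon>0$. Let $h$ be the ramp between two points at which the upper tail of $\nu$ equals $a+\varepsilon$ and $a-\varepsilon$. We apply $(G2)$ to $\Delta(h(S/n))$ and to the traces of finitely many ramps. Outside an event of probability $O(e^{-cd^2})$, with $c>0$, the variable $\Delta(h(S/n))$ is within $\varepsilon d$ of its mean, and the spectral distribution function of $S/n$ is uniformly within $\varepsilon/2$ of that of $\nu$. In that case $\widehat P-h(S/n)$ has trace norm at most $3\varepsilon d$ for large $n$. So $\Delta_s(\hV_k)$ is within $O(\varepsilon d)$ of a constant, outside an event of probability $O(e^{-cd^2})$. Since it always lies between $0$ and $O(d)$, we obtain $J_s\leq O(\varepsilon d)+o(d)$. Letting $\varepsilon\to0$ ends the proof.
\end{proof}

\section{Conclusion}\label{sec5}

The eigen-decomposition of a Gaussian sample covariance matrix is the endpoint of a diffusion of Dyson type which starts at the true eigen-decomposition. This gives confidence regions for the flag of principal subspaces without knowledge of its type, and optimality properties of PCA for nonlinear losses. We leave two questions open.

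\smallskip\noindent
$(i)$ Is $\hV_k$ exactly minimax for $\rho^2$, for all $n$, $k$ and $\Lambda$?\\
Corollary \ref{geodesic} proves this only to first order. The only loss in its proof comes from Jensen's inequality.

\smallskip\noindent
$(ii)$ Can the balls of Theorem \ref{confidence} be replaced by the ellipsoids of \cite{RP}?\\
Our numerical constants are not optimized, and for fixed $d$ our regions are conservative. Ellipsoids would require comparing each clock $A_{ij}$ with the sample eigenvalues, whereas Proposition \ref{clocks} controls only their sum and their maximum across a cut.

\section{Appendix: Proofs of Theorem \ref{main} and Proposition \ref{clocks}}

We first derive the equations of the eigenvalues and eigenvectors. We then show that diffusing the parameter by \eqref{sde} compensates a translation of $S^{-1}$, and we follow the resulting martingale up to the boundary of the cone. The computations for the clocks come last.

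\subsection{Eigenvalues and eigenvectors}\label{app1}

The coefficients of \eqref{sde} are smooth on the cone of positive definite matrices, so there is a unique solution up to its exit time $\tau_1\in(0,\infty]$. Before that time, $\tr\Theta_t$ solves a squared Bessel equation, so it does not explode. The coefficients are bounded on bounded sets. Hence, on $\{\tau_1<\infty\}$, $\Theta_t$ converges as $t\uparrow\tau_1$ to a singular matrix $\Theta_{\tau_1}$.

Suppose that $\Theta_0$ has distinct eigenvalues. Until a collision or $\tau_1$, the following computation of Bru \cite{Bru} is valid. The entries of the martingale part of $U_t'\,d\Theta_t\,U_t$ are $2\sqrt{\theta_i}\,d\beta_i$ on the diagonal and $\sqrt{\theta_i+\theta_j}\,d\beta_{ij}$ off it, with $\beta_{ij}=\beta_{ji}$. By L\'evy's theorem, the $\beta_i$ and the $\beta_{ij}$, $i<j$, are independent Brownian motions. It\^o's formula and the second order perturbation formulas give
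\begin{align}
d\theta_i&=2\sqrt{\theta_i}\,d\beta_i+\Big(d+1-n+\sum_{j\neq i}\frac{\theta_i+\theta_j}{\theta_i-\theta_j}\Big)dt,\label{bru1}\\
du_i&=\sum_{j\neq i}\frac{\sqrt{\theta_i+\theta_j}}{\theta_i-\theta_j}\,u_j\,d\beta_{ij}-\frac12\sum_{j\neq i}\frac{\theta_i+\theta_j}{(\theta_i-\theta_j)^2}\,u_i\,dt.\label{bru2}
\end{align}
At the later stages, the same equations hold with sums over the alive indices. Since $\frac{\theta_i+\theta_j}{\theta_i-\theta_j}=\frac{2\theta_i}{\theta_i-\theta_j}-1$, Equation \eqref{bru1} is \eqref{particles}.

Collisions are excluded by McKean's argument. Let $Y:=\sum_{i<j}\log(\theta_j-\theta_i)$. As $\sum_i\partial_iY=0$, the drift of $Y$ is
\[
\sum_i2\theta_i\Big[\Big(\sum_{j\neq i}\frac1{\theta_i-\theta_j}\Big)^2-\sum_{j\neq i}\frac1{(\theta_i-\theta_j)^2}\Big]
=\sum_{i,j,l\text{ distinct}}\frac{2\theta_i}{(\theta_i-\theta_j)(\theta_i-\theta_l)}=0,
\]
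because the second divided differences of a linear function vanish. So $Y$ is a continuous local martingale, whose paths are bounded above on bounded time intervals. Such a process cannot tend to $-\infty$ in finite time. Hence the eigenvalues are distinct up to and including $\tau_1$. In particular, $\ker\Theta_{\tau_1}$ is a line, and the next stage starts from a positive definite matrix with distinct eigenvalues.

If $\Theta_0$ has repeated eigenvalues, note that \eqref{sde} is elliptic in the open cone. So, for fixed $s>0$, the law of $\Theta_s$ on $\{s<\tau_1\}$ has a density, and the preceding argument applies from time $s$. Letting $s\downarrow0$ gives the same conclusion about $\Theta_{\tau_1}$.

\subsection{A backward equation for the Wishart distribution}\label{app2}

Let $\cL$ be the generator of \eqref{sde}. Let
\[
p(\Theta,X):=(2\pi)^{-nd/2}(\det\Theta)^{n/2}e^{-\tr(\Theta S)/2}
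\]
be the density of the data when $\Sigma=\Theta^{-1}$, and consider the vector field $\mathcal V(X):=\frac12XX'X$ on $\R^{d\times n}$.

\begin{lemma}\label{key}
We have $\cL_\Theta\,p=-\operatorname{div}_X(p\,\mathcal V)$.
\end{lemma}

\begin{proof}
For symmetric $M$, the quadratic variation of $\tr(M\Theta_t)$ has rate $4\tr(M\Theta M)$. Since $\nabla_\Theta\log p=\frac12(n\Sigma-S)$,
\[
\frac{\cL p}{p}=\cL\log p+\tfrac12\tr\big((n\Sigma-S)\Theta(n\Sigma-S)\big).
\]
Computing in an eigenbasis of $\Theta$,
\[
\cL\log\det\Theta=(d+1-n)\tr\Sigma-\frac12\Big(\sum_i\frac4{\theta_i}+\sum_{i\neq j}\frac{\theta_i+\theta_j}{\theta_i\theta_j}\Big)=-n\tr\Sigma.
\]
So $\cL\log p=-\frac{n^2}2\tr\Sigma-\frac12(d+1-n)\tr S$. The terms in $\tr\Sigma$ cancel, and
\[
\frac{\cL p}{p}=\tfrac12\tr(\Theta S^2)-\tfrac12(n+d+1)\tr S.
\]
On the other hand, the differential of $XX'X$ is $M\mapsto MX'X+XM'X+XX'M$. The traces of these three linear maps are $d\tr S$, $\tr S$ and $n\tr S$, so $\operatorname{div}\mathcal V=\frac12(n+d+1)\tr S$. Finally, $\langle\nabla_X\log p,\mathcal V\rangle=-\langle\Theta X,\mathcal V\rangle=-\frac12\tr(\Theta S^2)$.
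\end{proof}

For $t\geq0$, set $\Phi_t(S):=S(I+tS)^{-1}$. This is the flow of $\dot S=-S^2$. It keeps the eigenvectors and adds $t$ to the inverse of each non-zero eigenvalue.

\begin{corollary}\label{backward}
Let $\varphi$ be a smooth compactly supported function on symmetric matrices. Then $u(t,\Theta):=\int\varphi(\Phi_t(S))\,p(\Theta,X)\,dX$ satisfies $\partial_tu+\cL u=0$.
\end{corollary}

\begin{proof}
The field $\mathcal V$ moves $S$ with velocity $S^2$, so $\partial_t(\varphi\circ\Phi_t)=-\langle\mathcal V,\nabla_X(\varphi\circ\Phi_t)\rangle$. This function grows at most polynomially in $X$, while $p$ has Gaussian decay. We may therefore differentiate under the integral and integrate by parts. This gives $\partial_tu=\int(\varphi\circ\Phi_t)\operatorname{div}_X(p\mathcal V)\,dX$, which equals $-\cL u$ by Lemma \ref{key}.
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}\label{app3}

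By Corollary \ref{backward}, $u(t,\Theta_t)$ is a bounded local martingale on $[0,\tau_1)$. Hence
\[
\E\varphi(S)=u(0,\Theta_0)=\E\lim_{t\uparrow\tau_1}u(t,\Theta_t).
\]
On $\{\tau_1=\infty\}$, the limit is $\varphi(0)$, because $\|\Phi_t(S)\|\leq1/t$. On $\{\tau_1<\infty\}$, exactly one variance tends to infinity, while the other variances and the eigenvectors converge, by subsection \ref{app1}. Since $\Phi_t(S)=t^{-1}(I-(I+tS)^{-1})$, Lemma \ref{block} shows that the limit is the conditional mean of
\begin{equation}\label{deflation}
\varphi\big(\tau_1^{-1}v_1v_1'+\Phi_{\tau_1}(\widetilde S)\big).
\end{equation}
Here, given the process up to $\tau_1$, the matrix $\widetilde S$ acts on $v_1^\perp$ and has law $\mathcal W\big(n-1,(\Theta_{\tau_1}|_{v_1^\perp})^{-1}\big)$.

As $\varphi$ is arbitrary, the law of $S$ has an atom of mass $\Pr(\tau_1=\infty)$ at $0$. So $\tau_1<\infty$ a.s., and $S$ has the law of the argument of $\varphi$ in \eqref{deflation}. If $m=1$, then $\widetilde S=0$ and $(i)$ is proved. Otherwise, we use induction on $m$. Since $(d-1)+1-(n-1)=d+1-n$, the process after $\tau_1$ is the absorbed precision process for $\widetilde S$. So we may take $\widetilde S=\sum_{a\geq2}(\tau_a-\tau_1)^{-1}v_av_a'$, and then $\Phi_{\tau_1}(\widetilde S)=\sum_{a\geq2}\tau_a^{-1}v_av_a'$. This proves $(i)$.

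For $(ii)$, extend each $\beta_i$ and $\beta_{ij}$ by an independent Brownian motion once it is no longer used. They remain independent Brownian motions. Between absorptions, \eqref{particles} has locally Lipschitz coefficients, so the path of $\theta$ is a function of the $\beta_i$ alone. It is thus independent of the $\beta_{ij}$. Given this path, \eqref{bru2} is the equation of the diffusion with generator $\frac12\sum\kappa_{ij}R_{ij}^2$. The rates are bounded, because there is no collision even at the absorption times. They are ordered, because indices die from the smallest upwards and because, for $0<x<y$, the function $(x+y)/(y-x)^2$ increases in $x$ and decreases in $y$. \qed

\subsection{Proof of Proposition \ref{clocks}}\label{app4}

The rates across the cut vanish after $\tau_k$, so we work on $[0,\tau_k)$. A \textit{pair} is $(x,y)=(\theta_i,\theta_j)$ with $N_t<i\leq k<j$. For a pair, set
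\[
b:=\frac{x}{y-x},\qquad f:=\frac{xy}{(y-x)^2}=b(b+1),\qquad \kappa:=\frac{x+y}{(y-x)^2}.
\]
Direct computation gives $(2b+1)^2=1+4f$ and
\begin{equation}\label{algebra}
\begin{gathered}
\kappa=f\Big(\frac1x+\frac1y\Big)=\frac{b(2b+1)}x=\frac{(b+1)(2b+1)}y=(\partial_x+\partial_y)f,\\
x\partial_xf=-y\partial_yf=f(2b+1),\qquad(x\partial_x)^2f=f+6f^2,\qquad(x\partial_x)^2f^2=4f^2+20f^3.
\end{gathered}
\end{equation}
For $p\in\{1,2\}$, set $F_p:=\sum f^p$ and $H_p:=\sum f^{p-1}\kappa$, the sums being over all pairs. Then $F_1(0)=nT_k$ and $F_2(0)^{1/2}=nQ_k$. The process $F_p$ is continuous at absorptions, since $f$ vanishes at $x=0$.

\begin{lemma}\label{drift}
The drift of $F_p$ is at most $-p\,(n-3k-4-30F_1)H_p$. The rate of its quadratic variation is at most $4p^2(1+4F_1)F_pH_p$.
\end{lemma}

\begin{proof}
We split the generator of \eqref{particles}, applied to $F_p$, into three parts.

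\smallskip\noindent\textit{Terms involving one pair.} The repulsion between $x$ and $y$ decreases $f$, so we drop it. What remains acts on $x$ as $\frac2x(x\partial_x)^2-(n-N_t)\partial_x$, and likewise on $y$. By \eqref{algebra}, it gives $-\kappa(n-N_t-2-12f)$ for $p=1$ and $-2f\kappa(n-N_t-4-20f)$ for $p=2$.

\smallskip
A third particle $z$ contributes to the drift of $f^p$ the term
\begin{equation}\label{third}
2pf^p(2b+1)\Big(\frac1{x-z}-\frac1{y-z}\Big).
\end{equation}
This term is singular when $z$ is close to $x$ or $y$. The singularity cancels when we add the term obtained by exchanging $z$ with the particle on its own side of the cut. Below, tildes refer to this second pair.

\smallskip\noindent\textit{Two particles $x,\tilde x$ with indices at most $k$.} The pairs $(x,y)$ and $(\tilde x,y)$ together contribute
\[
\frac{2p}y\,(b+1)^2(\tilde b+1)^2\ \frac{g_p(b)-g_p(\tilde b)}{b-\tilde b},\qquad g_1(b)=2b-1+\frac1{b+1},\quad g_2(b)=2b^3+b^2.
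\]
The divided difference is at most $2$ for $p=1$, and at most $(3b^2+b)+(3\tilde b^2+\tilde b)$ for $p=2$. By \eqref{algebra}, $(b+1)^2/y\leq\kappa$ and $(b+1)^2(3b^2+b)/y\leq\frac32f\kappa$. Also, $(\tilde b+1)^2\leq1+2\tilde f$. So the contribution is at most $2\kappa(1+2\tilde f)$ for $p=1$ and $6f\kappa(1+2\tilde f)$ for $p=2$, plus the same expression with the two pairs exchanged. The total of these terms is at most $3p\,(k-N_t+2F_1)H_p$.

\smallskip\noindent\textit{Two particles $y,\tilde y$ with indices larger than $k$.} The pairs $(x,y)$ and $(x,\tilde y)$ together contribute
\[
\frac{2p}x\,b^2\tilde b^2\ \frac{h_p(b)-h_p(\tilde b)}{b-\tilde b},\qquad h_1(b)=2b+3+\frac1b,\quad h_2(b)=(b+1)^2(2b+1).
\]
The divided difference is at most $2$ for $p=1$, and at most $(3b^2+5b+2)+(3\tilde b^2+5\tilde b+2)$ for $p=2$. Now $2b^2/x\leq\kappa$, $b^2(3b^2+5b+2)/x\leq2f\kappa$ and $\tilde b^2\leq\tilde f$. So the contribution is at most $\kappa\tilde f$ for $p=1$ and $8f\kappa\tilde f$ for $p=2$, plus the exchanged expression. The total of these terms is at most $4pF_1H_p$.

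\smallskip
Adding the three parts and using $f\leq F_1$ gives the bound on the drift. For the quadratic variation, let $F_{p,a}\leq F_p$ be the sum of $f^p$ over the pairs containing $\theta_a$. By \eqref{algebra}, $\theta_a|\partial_aF_p|\leq p\sqrt{1+4F_1}\,F_{p,a}$. Hence
\[
\sum_a4\theta_a(\partial_aF_p)^2\leq4p^2(1+4F_1)F_p\sum_a\frac{F_{p,a}}{\theta_a}=4p^2(1+4F_1)F_pH_p.\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{clocks}]
Set $\varepsilon:=T_k+k/n$, $\delta:=4\eta\leq1/5$, $Y_p:=F_p^{1/p}$ and $w_p(t):=\int_0^tH_p/F_p$. Stop the process if $F_1$ reaches $2nT_k$. Until then, Lemma \ref{drift} and It\^o's formula give
\[
\log\frac{Y_p(t)}{Y_p(0)}\leq-n(1-60\varepsilon)\,w_p(t)+M_p(t),\qquad\langle M_p\rangle_t\leq32n\varepsilon\,w_p(t),
\]
where $M_p$ is a continuous local martingale started at $0$. By the maximal inequality for its exponential martingale, with probability at least $1-e^{-\xi}$ we have, at all times,
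\[
M_p\leq\delta+\frac{\xi}{2\delta}\langle M_p\rangle\leq\delta+n\delta\,w_p.
\]
Assume that this holds for $p=1$ and $p=2$. Since $60\varepsilon\leq60\eta^2\leq\delta$, we get
$Y_p(t)\leq Y_p(0)\exp\big(\delta-n(1-2\delta)w_p(t)\big)$. As $e^\delta<2$, the process is not stopped before $\tau_k$, and
\begin{equation}\label{integrated}
\int_0^{\tau_k}Y_p\,dw_p\leq\frac{e^\delta}{1-2\delta}\,\frac{Y_p(0)}n\leq(1+10\eta)^2\,\frac{Y_p(0)}n.
\end{equation}
The last inequality holds because $e^{\delta/2}(1-2\delta)^{-1/2}$ is convex in $\delta$, equals $1$ at $0$, and is less than $3/2$ at $1/5$.

For $p=1$, we have $Y_1\dot w_1=\sum\kappa$, so the left side of \eqref{integrated} is $\sum_{i\leq k<j}A_{ij}$. For $p=2$, \eqref{algebra} gives $\dot w_2\geq1/\theta_k$ and $\kappa_{k,k+1}\leq2Y_2/\theta_k$. So $A_{k,k+1}$ is at most twice the left side of \eqref{integrated}.
\end{proof}

\end{document}
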